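# Budgeted Continuous–Armed Bandits: Optimal Regret for Every Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Budgeted Continuous–Armed Bandit (BCAB), a learner pulls arms from a continuum, collecting random rewards and paying random costs until a budget $B$ is spent. The B–Zoom algorithm of Trovò, Paladino, Restelli and Gatti has regret $O((\ln B)^{\frac1{d+2}}B^{\frac{d+1}{d+2}})$, where $d$ is the Zooming dimension. Its analysis treats every arm as if it were the cheapest one. We determine how the regret actually depends on the costs. Our algorithm, C–Zoom, works on $[0,1]^D$ with any number of budgets and needs no time horizon. Its regret is bounded by an explicit integral that weighs each arm by its own expected cost $\mu_c(x)$. With one budget, the bound is locally minimax optimal up to a constant around regular instances, and it removes the logarithm from the B–Zoom bound whenever the optimal arms form a null set. For every cost function, we prove that the minimax regret has order $(\int\mu_c^{-D})^{\frac1{D+2}}B^{\frac{D+1}{D+2}}$. With several budgets, our exponent can be strictly smaller than the Zooming exponent.

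## 1 Introduction

In many Multi–Armed Bandit problems, learning ends when a resource runs out, and each pull consumes a random amount of that resource. Bidding is a typical example. The arms form a continuum, and their costs differ by orders of magnitude, since a low bid rarely wins and rarely pays.

Trovò, Paladino, Restelli and Gatti [17] formalized this setting as the BCAB problem. They take arms in $[0,1]$, Lipschitz expected rewards and costs, and a known lower bound $\lambda$ on the expected cost. Their main result (Theorem 2 in [17]) is that B–Zoom satisfies

$$\mathcal R(B)\le \tilde C\,(\ln B)^{\frac1{d+2}}B^{\frac{d+1}{d+2}},\tag{1}$$

where $d$ is the Zooming dimension of the reward–to–cost ratio. The constant $\tilde C$ is polynomial in $1/\lambda$: their confidence radius and Lipschitz constant scale as $\lambda^{-2}$, and their bound on the number of rounds is at least $B/\lambda$. A small region of cheap arms therefore degrades the whole guarantee. They leave vector costs and higher dimensions as open problems.

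**Related works** Budgeted bandits with finitely many arms and random costs are studied in [8, 9, 18]. Bandits with Knapsacks [5] allow several budgets; in [5], continuous arms are handled by a discretization fixed in advance. For finitely many arms, the optimistic linear program of [1] is analyzed in [16] through sums of confidence radii and through the Lagrangian gap at an optimal dual solution.

Without budgets, the rate (1) comes from the Zooming and HOO algorithms [6, 14]. A uniform grid combined with a minimax policy [2] removes the logarithm in the worst case [7], but does not adapt to $d$. The result closest in form to ours is by Potfer and Perchet [15]. Following [4], they bound the unit–cost regret by $\ln T$ times a truncated integral of the inverse gap to the power $D+1$. They match the outer part of that integral up to logarithms.

We borrow the optimistic program from [1], the shape of the confidence radius from [2], and the maximum–volume argument from [3]. Our sampling routine is a variant of the Bernoulli race [10]. The lower bound uses hidden peaks [13] and a standard change of measure [12].

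**Original contributions**

- We bound the regret by a constant times an explicit quantity $\Gamma(B)$ (Theorem 1). The constant depends only on the dimension and the number of budgets.
- We prove a matching local lower bound (Theorem 2). It is tight up to a constant for one budget. For several budgets it loses a factor $\ln B$ and an additive $\sqrt B$.
- We remove the logarithm from (1) and make the constant explicit (Corollary 1). One degenerate case is excluded: $d<1$ with a set of optimal arms of positive measure.
- We find the minimax regret, up to a constant, for every cost function and any number of budgets (Corollary 2). Its dependence on $1/\lambda$ can be merely logarithmic.
- We show that, with several budgets, the Zooming exponent of the Lagrangian gap can be beaten (Proposition 1). The reason is that $\Gamma$ uses all the *nearly* optimal dual solutions.

## 2 Problem formulation

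The arm space is $\mathcal A=[0,1]^D$ with the sup norm. There are $m\ge1$ resources, each with budget $B\ge 1$. Pulling $x_t$ at round $t$ reveals a vector $(Y_{t,0},\dots,Y_{t,m})$, drawn independently of the past from a law that depends on $x_t$. The reward is $Y_{t,0}\in[0,1]$. The costs $Y_{t,1},\dots,Y_{t,m}$ are nonnegative and sum to at most $1$. The coordinates may be correlated. Unequal budgets are handled by rescaling, and a time horizon, if there is one, is just another resource.

The means $\mu_0,\dots,\mu_m$ are $L$–Lipschitz for a known $L\ge1$. We write $\mu_r=\mu_0$ and $\mu_c=\mu_1+\dots+\mu_m$, and we assume

$$\lambda:=\min_x\mu_c(x)>0,\qquad \mu_r\le\mu_c .$$

The learner does not know $\lambda$. The second condition is obtained by dividing the rewards by any known bound $\bar\mu\ge1$ on the reward–to–cost ratio. The setting of [17] is the case $m=D=1$, where $\bar\mu=1/\lambda$ is always available.

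The process stops at the first round $t_a$ at which some total cost exceeds $B$, and the reward of that round is lost. Quitting earlier never helps. The regret of a policy is

$$\mathcal R(B)=\mathcal R^*(B)-\mathbb E\sum_{t<t_a}Y_{t,0},$$

where $\mathcal R^*(B)$ is the best expected reward of a policy that knows the distributions. We write $u\lesssim v$ if $u\le Cv$ with $C$ depending only on $m$ and $D$, and $u\asymp v$ if also $v\lesssim u$.

For $\eta\in\mathbb R_+^m$ let $|\eta|=\sum_j\eta_j$ and $\langle\eta,\mu(x)\rangle=\sum_{j\ge1}\eta_j\mu_j(x)$. The set of *prices* and the *value* are

$$H=\{\eta\in\mathbb R^m_+:\langle\eta,\mu(x)\rangle\ge\mu_r(x)\ \ \forall x\},\qquad \rho=\min_{\eta\in H}|\eta|\le m .$$

By Lagrange duality, there is a finite measure $\xi^*$ on $\mathcal A$ with $\int\mu_r\,d\xi^*=\rho$ and $\int\mu_j\,d\xi^*\le1$ for all $j\ge1$. Indeed, the zero measure is strictly feasible, and the feasible measures form a weakly compact set.

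**Lemma 1.** *Given a policy, let $\xi(U)$ be the expected number of rounds $t\le t_a$ with $x_t\in U$. Let $\Xi=\max_{j\ge1}|\sum_{t\le t_a}(Y_{t,j}-\mu_j(x_t))|$. Then:*

*(a) $\int\mu_j\,d\xi\le B+1$ for $j\geq 1$, the expected reward lies between $\int\mu_r\,d\xi-1$ and $\int\mu_r\,d\xi$, and $\mathbb E\Xi\le\sqrt{m(B+1)}$;*

*(b) $0\le\rho(B+1)-\mathcal R^*(B)\lesssim\sqrt B$, and this difference is at most $2$ if $m=1$.*

*Proof.* The event $\{t\le t_a\}$ is determined before round $t$, so $\int\mu_j\,d\xi=\mathbb E\sum_{t\le t_a}Y_{t,j}$. This gives the first two claims and $\mathbb Et_a\le m(B+1)/\lambda$. The variance of a cost is at most its mean, so $\mathbb E\Xi^2\le m(B+1)$.

Integrating the inequality of an optimal price against $\xi$ gives $\mathcal R^*\le\rho(B+1)$. Conversely, if $\rho>0$, draw the arms independently from $\xi^*/z$, where $z=\xi^*(\mathcal A)$. This earns at least $\rho\,\mathbb Et_a/z-1$. Each cost has mean at most $1/z$ per round, and some total exceeds $B$ at $t_a$. The same variance bound gives $\mathbb Et_a/z\ge B-\sqrt{m(B+1)}$. If $m=1$, Wald's identity gives $\mathbb Et_a/z\ge B$. □

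## 3 The proposed method

We first define the complexity of an instance and describe the algorithm. We then prove the upper and the lower bound.

### 3.1 The C–Zoom algorithm

**Definition 1.** *For $0<\varepsilon\le1$, let $H_\varepsilon=\{\eta\in H:|\eta|\le\rho+\varepsilon\}$. The* gap *of an arm and its* gap per unit of cost *are*

$$G_\varepsilon(x)=\max_{\eta\in H_\varepsilon}\langle\eta,\mu(x)\rangle-\mu_r(x),\qquad g_\varepsilon(x)=\frac{G_\varepsilon(x)}{\mu_c(x)} .$$

*The* cost measure *is $\omega(dx)=(L/\mu_c(x))^Ddx$, with total mass $V\ge1$. The* complexity *of the instance is*

$$\Gamma(B)=\inf_{B^{-1/2}\le\varepsilon\le1}\{\varepsilon B+\Phi(\varepsilon)\},\qquad \Phi(\varepsilon)=\int_{\mathcal A}\frac{\ln(e+g_\varepsilon/\varepsilon)}{g_\varepsilon^{D+1}}\,d\omega .$$

Fix an optimal price $\eta^*$, and let $\Delta=(\langle\eta^*,\mu\rangle-\mu_r)/\mu_c$ be the Lagrangian gap per unit of cost. Adding $\varepsilon/m$ to each coordinate of $\eta^*$ shows that

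$$\Delta+\varepsilon/m\le g_\varepsilon\le m+1.\tag{2}$$

For $m=1$, $\Delta$ is the gap of the reward–to–cost ratio and $g_\varepsilon=\Delta+\varepsilon$.

The function $\ln(e+u/\varepsilon)/u$ decreases in both $u$ and $\varepsilon$, so $\Phi$ is nonincreasing. By (2), $\Phi(\varepsilon)\lesssim V\varepsilon^{-D-1}$. Hence

$$\Gamma(B)\lesssim V^{\frac1{D+2}}B^{\frac{D+1}{D+2}}\qquad\text{for }B\ge V.\tag{3}$$

Different arms attain their gaps at different prices, but a single price nearly serves them all.

**Lemma 2.** *There is $\bar\eta\in H_\varepsilon$ such that $G_\varepsilon(x)\le(m+1)(\langle\bar\eta,\mu(x)\rangle-\mu_r(x))$ for all $x$.*

*Proof.* The set $H_\varepsilon$ is compact and convex, with nonempty interior. Take a simplex of maximum volume in it, with vertices $\eta^0,\dots,\eta^m$ and centroid $\bar\eta$. By maximality, every point of $H_\varepsilon$ has barycentric coordinates in $[-1,1]$. So an affine function $\ell$ that is nonnegative on $H_\varepsilon$ is at most $\sum_i\ell(\eta^i)=(m+1)\ell(\bar\eta)$ there. □

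Set $M=2m+1$ and $k=2D+4$, and let $h_0$ be the power of $2$ in $(\frac1{4L},\frac1{2L}]$. A *cell* is a dyadic cube $Q\subseteq\mathcal A$ of side $h_Q\le h_0$. Boundaries are assigned so that each level partitions $\mathcal A$. We denote the center of $Q$ by $x_Q$ and its parent cube by $\hat Q$.

To *probe* $Q$, the learner pulls $x_Q$ repeatedly. After each pull, with outcome $Y$, she draws a *mark*. The mark is $j\in\{0,\dots,m\}$ with probability $Y_j/M$, it is the *alarm* $*$ with probability $Lh_Q/M$, and otherwise there is none. The probe ends at the first mark. Define

$$s=\mu_r+\mu_c,\quad p_j(x)=\frac{\mu_j(x)}{s(x)},\quad s_Q=s(x_Q)+Lh_Q,\quad p_j(Q)=\frac{\mu_j(x_Q)}{s_Q},\quad b_Q=p_*(Q)=\frac{Lh_Q}{s_Q}.$$

A probe has bounded expected cost, however cheap the arm is. The alarm probability $b_Q$ measures the discretization error per unit of cost.

**Lemma 3.** *(a) The mark of a probe has law $p(Q)$. The sum $X_j$ of coordinate $j$ over the probe has mean $Mp_j(Q)$ and second moment at most $M+2M^2$.*

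*(b) For $x\in\hat Q$ and $0\le j\le m$, we have $|p_j(x)-p_j(Q)|\le2Mb_Q$.*

*(c) For $x\in Q$ and $\tau=Lh_Q/\mu_c(x)$, we have $\min\{1,\tau\}/(m+3)\le b_Q\le m\tau$.*

*Proof.* (a) Each pull ends the probe with probability $s_Q/M$, and ends it with mark $j$ with probability $\mu_j(x_Q)/M$. This gives the law and, by Wald's identity, the mean. Moreover $X_j^2\le\sum_tY_{t,j}(1+2\sum_{t'>t}Y_{t',j})$, and the inner sum has conditional mean at most $M$.

(b) Since $\|x-x_Q\|\le\frac32h_Q$,

$$|p_j(x)-p_j(Q)|\le\frac{|s_Q-s(x)|+|\mu_j(x)-\mu_j(x_Q)|}{s_Q}\le\left(\tfrac32m+4\right)b_Q\le2Mb_Q .$$

(c) From $|\mu_c(x)-\mu_c(x_Q)|\le mLh_Q/2$ we get $\mu_c(x)/m\le s_Q\le2\mu_c(x)+(m+1)Lh_Q$. □

The algorithm runs in phases, each with an accuracy parameter $\varepsilon$. It keeps a partition of $\mathcal A$ into *active* cells. For each cell it stores the number $n_Q$ of probes and the empirical law $\hat p(Q)$ of their marks, with $\hat p(Q)=0$ if $n_Q=0$. The confidence radius is $\alpha_Q=\alpha(n_Q)$, where

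$$\alpha(n)=\varepsilon+a(n),\qquad a(n)=k\sqrt{\frac{\ln(e+1/(n\varepsilon^2))}{n}}\ \ (n>0),\qquad a(0)=a(1).$$

The constant $K$ below depends only on $m$ and $D$, and is fixed in Step 4 of the analysis.

---

**Algorithm 1** The C–Zoom Algorithm

**Input:** $B$, $L$. Set $\varepsilon\leftarrow B^{-1/2}$ and start a phase. Starting a phase means discarding all data, activating exactly the cells of side $h_0$, and setting $W\leftarrow0$.

**For** each step $i=1,\dots,\lfloor B\rfloor$, until a budget is exceeded:

1. Over weights $w_Q\ge0$ on the active cells, maximize $\sum_Qw_Q(\hat p_0(Q)+5M\alpha_Q)$ subject to $\sum_Qw_Q\le M$ and $\sum_Qw_Q(\hat p_j(Q)-5M\alpha_Q)\le1$ for all $j\ge1$.
2. Select $Q$ with probability $w_Q/M$. If no cell is selected, go to the next step without pulling.
3. Set $W\leftarrow W+\alpha_Q$. Probe $Q$, then update $n_Q$ and $\hat p(Q)$.
4. If $\hat p_*(Q)\ge\alpha(n_Q)$, *split* $Q$: replace it by its $2^D$ children, which have no data.
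5. If $W\ge K\varepsilon B$, double $\varepsilon$ and start a new phase.

---

### 3.2 Theoretical analysis

**Theorem 1.** *On every instance with $B\ge V\ln(e/\lambda)$, the regret of C–Zoom satisfies*

$$\mathcal R(B)\le C\,\Gamma(B),$$

*where $C$ depends only on $m$ and $D$.*

*Proof.* We analyze a run that performs all $\lfloor B\rfloor$ steps regardless of the budgets. It agrees with the real run until the latter stops.

Let $X_{i,j}$ be the total of coordinate $j$ in step $i$. By Lemma 3(a), its conditional mean is $v_{i,j}=\sum_Qw_Qp_j(Q)$. Define the *defect* of the step and the total defect by

$$f_i=\max\{0,\ \rho-v_{i,0},\ v_{i,1}-1,\dots,v_{i,m}-1\}\le M,\qquad F=\sum_if_i .$$

Let $\Xi'=\max_{j,n}|\sum_{i\le n}(X_{i,j}-v_{i,j})|$. By Lemma 3(a) and Doob's $L^2$ inequality, $\mathbb E\Xi'\lesssim\sqrt B$.

Let $i_a$ be the first step in which a budget is exceeded, or $\lfloor B\rfloor+1$ if there is none. In both cases $B\le i_a+F+\Xi'$. The reward collected is at least $\rho(i_a-1)-F-\Xi'$. By Lemma 1(b),

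$$\mathcal R(B)\lesssim\sqrt B+\mathbb EF.\tag{4}$$

Since $\Gamma\ge\sqrt B$, it remains to show that $\mathbb EF\lesssim\Gamma$. Step 1 gives three probabilistic estimates. Step 2 bounds the defect of a phase in terms of $W$. Step 3 bounds $W$ in terms of $\Phi$, and Step 4 sums over the phases.

In Steps 1–3 we fix a phase with $\varepsilon\le1$ and condition on the history before it. We write $g=g_\varepsilon$, and $W$ denotes the final value of the counter in that phase. No constant in these steps depends on $K$.

**Step 1.** We may suppose that every cell has its own i.i.d. sequence of marks, drawn in advance and independently of the other cells. Let $\delta_Q(n)$ be the sup–norm distance between $p(Q)$ and the empirical law of the first $n$ marks. Write $\delta_Q=\delta_Q(n_Q)$, and note that $\delta_Q(0)\le1\le\alpha(0)$.

Let $\sigma_Q\le\infty$ be the first $n\ge1$ at which the alarm frequency reaches $\alpha(n)$. An active cell has $n_Q<\sigma_Q$, and

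$$b_Q\le\alpha(n)+\delta_Q(n)\qquad\text{for all }n<\sigma_Q.\tag{5}$$

**Lemma 4.** *For $u>0$, $\ \mathbb P(\sigma_Q<\infty,\ \alpha(\sigma_Q)\ge u)\le(eb_Q/u)^k$.*

*Proof.* We may assume that $y=u/b_Q\ge e$. Let $A_n$ count the alarms among the first $n$ marks. Since $1+b_Q(y-1)\le e^u$, the process $y^{A_n}e^{-nu}$ is a nonnegative supermartingale starting at $1$. On the event in question, at $n=\sigma_Q$ we have $A_n\ge n\alpha(n)\ge\max\{nu,k\}$. The process then reaches $(y/e)^k$, which has probability at most $(e/y)^k$ by Ville's inequality. □

Failures of optimism at an arm $x$ are measured by

$$Z(x)=\sum_{Q\ni x}Z_Q\,I\{h_Q=h_0\text{ or }\sigma_{\hat Q}<\infty\},\qquad Z_Q=\sup_{0\le n<\sigma_Q}\delta_Q(n)\,I\{\delta_Q(n)>\alpha(n)\}.$$

**Lemma 5.** *For every $x$, $\ \mathbb EZ(x)\lesssim\varepsilon\,(1+\varepsilon^k\ln(e/\lambda))$.*

*Proof.* We use Hoeffding's maximal inequality [11]: the centered partial sums of $N$ independent $[0,1]$ variables ever exceed $z$ in absolute value with probability at most $2e^{-2z^2/N}$.

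Fix $y>0$ and $N\in\{2,4,8,\dots\}$. The probability that $\delta_Q(n)>\max\{\alpha(n),y\}$ for some $n\in[N/2,N)$ is at most

$$2(m+2)\,e^{-N\max\{a(N),y\}^2/2}\le2(m+2)\,(N\varepsilon^2)^{k^2/4}e^{-Ny^2/4}.$$

The sum over $N$ is $\lesssim(\varepsilon/y)^{k^2/2}$. Hence the probability that this happens for some $n$ is $\lesssim\min\{1,\varepsilon/y\}^{k+1}$.

By (5), every nonzero term in the definition of $Z_Q$ exceeds $b_Q/2$. Therefore

$$\mathbb EZ_Q\lesssim\int_0^\infty\min\Big\{1,\frac{\varepsilon}{\max\{y,b_Q/2\}}\Big\}^{k+1}dy\lesssim\varepsilon\min\{1,\varepsilon/b_Q\}^k .$$

In particular, the cell of side $h_0$ contributes $\lesssim\varepsilon$ to $\mathbb EZ(x)$. For any other $Q\ni x$, the event $\{\sigma_{\hat Q}<\infty\}$ is independent of $Z_Q$. Since $\alpha\ge\varepsilon$, Lemma 4 bounds its probability by $(eb_{\hat Q}/\varepsilon)^k$. With $\tau=Lh_Q/\mu_c(x)$, Lemma 3(c) bounds the contribution of $Q$ by a constant times

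$$\varepsilon(\tau/\varepsilon)^k\ \text{ if }\tau\le\varepsilon,\qquad\varepsilon(\varepsilon/\tau)^k\ \text{ if }\varepsilon<\tau\le1,\qquad\varepsilon^{k+1}\ \text{ if }\tau>1.$$

The number $\tau$ halves at each level and is at most $1/(2\lambda)$. The first two cases give geometric series, and the third occurs at most $\log_2(1/\lambda)$ times. □

The next estimate replaces the usual union bound over cells. In a sum over the probes of the phase, each term is evaluated just before the probe.

**Lemma 6.** $\mathbb E\sum_{\rm probes}\delta_Q\le5\,\mathbb EW$.

*Proof.* Let $\Sigma_Q$ be the Euclidean norm of $n_Q(\hat p(Q)-p(Q))$. Consider the potential $\sum_Q\Sigma_Q^2/\sqrt{n_Q+1}$, where split cells keep their last values. A probe of a cell with $n_Q=n$ changes it, in conditional expectation, by at most

$$\frac{\Sigma_Q^2+1}{\sqrt{n+2}}-\frac{\Sigma_Q^2}{\sqrt{n+1}}\le\frac1{\sqrt{n+2}}-\frac{\Sigma_Q^2}{2(n+2)^{3/2}} .$$

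The potential starts at zero and stays nonnegative, and $(n+2)^{-1/2}\le\alpha(n)$. Hence $\mathbb E\sum_{\rm probes}\Sigma_Q^2(n_Q+2)^{-3/2}\le2\,\mathbb EW$. For $n\ge1$,

$$\delta_Q\le\frac{3\Sigma_Q}{n+2}\le\frac32\Big(\frac1{\sqrt{n+2}}+\frac{\Sigma_Q^2}{(n+2)^{3/2}}\Big),$$

while $\delta_Q\le\alpha_Q$ for $n=0$. Summing proves the claim. □

**Step 2.** Let $Q$ be active and $x\in Q$. By Lemma 3(b) and (5),

$$|p_j(x)-\hat p_j(Q)|\le\delta_Q+2M(\alpha_Q+\delta_Q)\le5M(\alpha_Q+Z(x)).$$

Put $w^*_Q=\int_Qs\,d\xi^*$ and $\bar Z=5M\int Zs\,d\xi^*$, and note that $\int s\,d\xi^*\le2m$. In the program of the algorithm, $w^*$ has objective at least $\rho-\bar Z$ and uses at most $1+\bar Z$ of each resource. So $w^*/(1+\bar Z)$ is feasible, and the optimum is at least $\rho-(m+1)\bar Z$. Passing from the optimistic coefficients to the true ones gives

$$f_i\le(m+1)\bar Z+\sum_Qw_Q(5M\alpha_Q+\delta_Q).\tag{6}$$

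Let $\gamma_Q=\sup_{x\in\hat Q}g(x)$. Lemma 2, Lemma 3(b) and $s\le2\mu_c$ give

$$\gamma_Q\le2(m+1)\big[\langle\bar\eta,p(Q)\rangle-p_0(Q)+2M(m+2)b_Q\big].$$

By the definition of the defect,

$$\sum_Qw_Q\big(\langle\bar\eta,p(Q)\rangle-p_0(Q)\big)\le(\rho+\varepsilon)(1+f_i)-(\rho-f_i)\le\varepsilon+(m+2)f_i .$$

Together with (5), this yields

$$\sum_Qw_Q\gamma_Q\lesssim\varepsilon+f_i+\sum_Qw_Q(\alpha_Q+\delta_Q).\tag{7}$$

Let $F_{ph}$ be the total defect of the phase, and let $J=\sum_{\rm probes}\gamma_Q$. Sum (6) and (7) over the at most $B$ steps of the phase. Since $Q$ is probed with conditional probability $w_Q/M$, Lemma 6 gives a constant $C_1\ge1$ such that

$$\mathbb EF_{ph}+\mathbb EJ\le C_1\big(\varepsilon B+B\,\mathbb E\bar Z+\mathbb EW\big).\tag{8}$$

**Step 3.** We now bound $W$ by a small multiple of $J$, plus terms of order $\varepsilon B$ and $\Phi(\varepsilon)$. Inequality (8) then absorbs $J$.

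**Lemma 7.** $\mathbb EW\lesssim\varepsilon B+B\,\mathbb E\bar Z+\Phi(\varepsilon)$.

*Proof.* For $u>0$, let $\Lambda=\ln(e+u/\varepsilon)$ and $\psi(u)=\Lambda/u$. Then $\psi$ is decreasing and $\Phi(\varepsilon)=\int\psi(g)g^{-D}d\omega$.

We have $\ln(e+1/(n\varepsilon^2))\le2\Lambda+\ln^+(1/(nu^2))$ and $\ln^+y\le\sqrt y$. Thus, for $n\ge1$,

$$a(n)\le k\sqrt{2\Lambda/n}+k\,u^{-1/2}n^{-3/4}\,I\{n<u^{-2}\}.$$

In particular, $a(n)\le u$ once $n\ge2k^2\Lambda/u^2$. Summing over the smaller $n$ gives $\sum_{n\ge0}(a(n)-u)_+\lesssim\psi(u)$.

Set $\theta=1/(4C_1)$ and apply this to each cell with $u=\theta\gamma_Q$. Since $\psi(\theta u)\le\psi(u)/\theta$, there is a constant $C_2$ such that

$$W\le\varepsilon B+\theta J+C_2\sum_{Q\text{ ever active}}\psi(\gamma_Q).\tag{9}$$

*Initial cells.* Their contribution to the last sum is at most $h_0^{-D}\int\psi(g)\,dx$. This is $\lesssim\Phi(\varepsilon)$, because $h_0^{-1}\le4L$, $\mu_c\le1$ and $g\le m+1$.

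Every other cell in (9) is a child of a split cell $P$. Let $u_P=\sup_Pg\le\gamma_P$. The children of $P$ contribute $2^DC_2\psi(u_P)$ to (9). Put $C_3=2^DC_2/\theta$. Call the split *late* if $\sigma_P\ge C_3\psi(u_P)/u_P$, and *early* otherwise.

*Late splits.* The children of $P$ contribute at most $\theta\gamma_P\sigma_P$, and $P$ was probed $\sigma_P$ times. All the late splits together therefore contribute at most $\theta J$.

*Early splits.* Write $v=u_P/\varepsilon$. Since $a$ is decreasing on $(0,\infty)$, an early split has

$$a(\sigma_P)^2\ge\frac{k^2u_P^2}{C_3}\cdot\frac{\ln\big(e+v^2/(C_3\ln(e+v))\big)}{\ln(e+v)}\gtrsim u_P^2 .$$

The last inequality holds because the second fraction is continuous and positive on $[0,\infty)$ and tends to $2$. By Lemma 4, $P$ is split early with probability $\lesssim\min\{1,b_P/u_P\}^k$.

Write the term of each $P$ as an average over $x\in P$. With $\tau=Lh_P/\mu_c(x)$, we have $h_P^{-D}dx=\tau^{-D}\omega(dx)$, $u_P\ge g(x)$ and $b_P\le m\tau$. Hence

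$$\sum_P\psi(u_P)\min\Big\{1,\frac{b_P}{u_P}\Big\}^k\le\int\psi(g)\sum_{P\ni x}\tau^{-D}\min\Big\{1,\frac{m\tau}{g}\Big\}^k\omega(dx)\lesssim\Phi(\varepsilon).$$

Here the inner sum is $\lesssim g^{-D}$, since it decays geometrically on both sides of $\tau=g/m$.

Altogether, $\mathbb EW\le\varepsilon B+2\theta\,\mathbb EJ+C\Phi(\varepsilon)$. By (8), $2\theta\,\mathbb EJ\le\frac12(\varepsilon B+B\,\mathbb E\bar Z+\mathbb EW)$. As $W$ is bounded, we may rearrange. □

**Step 4.** Let $\varepsilon_*=2\Gamma/B\ge 2B^{-1/2}$. If $\varepsilon_*>1/4$, the theorem follows from $\mathcal R\le m(B+1)$. Assume that $\varepsilon_*\le1/4$.

Consider a phase with $\varepsilon\le\sqrt{\varepsilon_*}$. By (3) and the assumption on $B$,

$$\varepsilon^k\le\varepsilon_*^{D+2}\lesssim V/B\le1/\ln(e/\lambda).$$

Lemma 5 therefore gives $\mathbb E\bar Z\lesssim\varepsilon$.

If moreover $\varepsilon\ge\varepsilon_*$, then $\Phi(\varepsilon)\le\varepsilon B$, by the definition of $\Gamma$ and the monotonicity of $\Phi$. Lemma 7 then gives $\mathbb EW\le C_4\varepsilon B$, with $C_4$ depending only on $m$ and $D$. We fix $K=4C_4$. By Markov's inequality, such a phase triggers a restart with conditional probability at most $1/4$. Consequently, a phase with $\varepsilon\in[\varepsilon_*,2\sqrt{\varepsilon_*}]$ is reached with probability at most $4(\varepsilon_*/\varepsilon)^2$.

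In every phase with $\varepsilon\le\sqrt{\varepsilon_*}$ we have $W\le K\varepsilon B+\alpha(0)$ and $\alpha(0)\lesssim1/\varepsilon\le\varepsilon B$. By (8), the conditional expected defect of that phase is $\lesssim\varepsilon B$. The first phase with $\varepsilon>\sqrt{\varepsilon_*}$ is reached with probability at most $4\varepsilon_*$, and the defect from then on is at most $MB$. Summing over the values $\varepsilon=2^lB^{-1/2}$ gives

$$\mathbb EF\lesssim\sum_{\varepsilon<\varepsilon_*}\varepsilon B+\sum_{\varepsilon\ge\varepsilon_*}\Big(\frac{\varepsilon_*}{\varepsilon}\Big)^2\varepsilon B+\varepsilon_*B\lesssim\Gamma .$$

With (4), this proves the theorem. □

### 3.3 Lower bound

Let $\kappa>0$ and let $S\subseteq\mathcal A$ be measurable. An instance $\nu$ is *regular on $S$* if:

- its rewards are Bernoulli and independent of the costs;
- $\mu_r\le\mu_c/(8m)$ everywhere, and $\mu_r\ge\kappa\mu_c$ on $S$.

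The cost distributions are arbitrary. In this subsection, constants may also depend on $\kappa$.

For $y\in\mathcal A$ and $0\le q\le\mu_c(y)/2$, let $\nu_{y,q}$ be the same instance with mean reward

$$\mu_r'(x)=\mu_r(x)+(q-8mL\|x-y\|)_+ .$$

Let $\mathcal N(\nu)$ be the family of these instances. On the ball $U=\{x:\|x-y\|<q/(8mL)\}$ we have $|\mu_c(x)-\mu_c(y)|\le\mu_c(y)/16$. It follows that $\mu_r'\le\frac23\mu_c$. So every member of $\mathcal N(\nu)$ is a valid instance, with Lipschitz constant $9mL$.

**Theorem 2.** *Let $\nu$ be regular on $S$. Take any policy, even one that knows $\nu$, and let $\bar{\mathcal R}$ be the supremum of its regret over $\mathcal N(\nu)$.*

*(a) For every $m$,*

$$\bar{\mathcal R}+\sqrt B\gtrsim\min\{B,\Gamma_S\},\qquad \Gamma_S=\inf_{B^{-1/2}\le\varepsilon\le1}\Big\{\varepsilon B+\int_Sg_\varepsilon^{-D-1}d\omega\Big\}.$$

*(b) If $m=1$, $S=\mathcal A$ and $B$ exceeds a constant, then $\bar{\mathcal R}\gtrsim\min\{B,\Gamma(B)\}$. Moreover, every member of $\mathcal N(\nu)$ has complexity $\lesssim\Gamma(B)$.*

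By (2), $\Gamma_{\mathcal A}\gtrsim\Gamma/\ln(eB)$. In case (b), apply Theorem 1 with Lipschitz constant $9L$. For $B\ge9^DV\ln(e/\lambda)$, the minimax regret over $\mathcal N(\nu)$ is then $\asymp\Gamma(B)$, and C–Zoom attains it without knowing $\nu$.

*Proof.* Let $\mathbb P$ and $\xi$ refer to $\nu$, and let $\mathbb P'$ refer to $\nu_{y,q}$ with $y\in S$.

**Step 1.** The Kullback–Leibler divergence of one pull of $x\in U$ is at most $3(\mu_r'(x)-\mu_r(x))^2/\mu_r'(x)$. This is at most $4q^2/\mu_r(y)$. Indeed, if $q\le\mu_r(y)$ then $\mu_r'(x)\ge\frac78\mu_r(y)$, and otherwise we can use the bound $3q$.

We apply the chain rule and data processing to the stopped history, as in [12], together with $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$. For any event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1/2$, this gives

$$\frac12\ln\frac1{4\,\mathbb P'(\mathcal E)}\le\frac{4q^2\,\xi(U)}{\kappa\,\mu_c(y)} .\tag{10}$$

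**Step 2.** By Lemma 1, there is $C_0\ge1$ with the following property. In any member of $\mathcal N(\nu)$, with value $\rho'$, the variable

$$\Theta=\rho'(B+1+\Xi)-\sum_{t\le t_a}\mu_r'(x_t)$$

has mean at most $\bar{\mathcal R}+C_0\sqrt B$. Define $\varepsilon$ by $\varepsilon B=32(\bar{\mathcal R}+C_0\sqrt B)$, so that $\varepsilon\ge B^{-1/2}$. If $\varepsilon>1/8$, then $\bar{\mathcal R}+\sqrt B\gtrsim B$ and we pass to Step 3. Otherwise write $G=G_\varepsilon$ and $g=g_\varepsilon$. Since $\rho\le1/8$, we have $G\le\mu_c/4$, and $G$ is $2L$–Lipschitz.

For $y\in S$, take $q=2G(y)$ and call the corresponding ball $U_y$. Every price of $\nu_{y,q}$ lies in $H\setminus H_\varepsilon$, so $\rho'\ge\rho+\varepsilon$. If $m=1$, the ratio at $y$ shows that $\rho'\ge\rho+g(y)$. Let $\zeta=g(y)$ if $m=1$ and $\zeta=\varepsilon$ otherwise. In both cases $\rho'-\rho\ge\zeta\ge\varepsilon$.

Let $N$ be the number of pulls in $U_y$. On every path, $\sum_{t\le t_a}\mu_j(x_t)\le B+1+\Xi$ for all $j\geq1$. An optimal price of $\nu_{y,q}$ thus gives $\Theta\ge0$, and an optimal price of $\nu$ gives $\Theta\ge\zeta B-qN$. By Markov's inequality, the event $\mathcal E=\{qN\le\zeta B/2\}$ has $\mathbb P'(\mathcal E)\le\varepsilon/(16\zeta)$.

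If $\mathbb P(\mathcal E)\ge1/2$, we apply (10). Otherwise $q\,\xi(U_y)\ge\zeta B/4\ge\zeta/(4m\varepsilon g(y))$, using $B\ge\varepsilon^{-2}$ and (2). Either way,

$$G(y)\,\xi(U_y)\gtrsim\frac{\ln(4\zeta/\varepsilon)}{g(y)} .$$

Multiply by $(L/G(y))^D$ and integrate over $y\in S$. If $x\in U_y$, then $|G(x)-G(y)|\le G(y)/2$ and $\|x-y\|\le G(x)/(2L)$. Fubini's theorem and Lemmas 1 and 2 give

$$\int_S\frac{\ln(4\zeta/\varepsilon)}{g^{D+1}}\,d\omega\lesssim\int G\,d\xi\le(m+1)\Big((\rho+\varepsilon)(B+1)-\int\mu_r\,d\xi\Big)\lesssim\varepsilon B .$$

This proves (a). For $m=1$ and $S=\mathcal A$, the left side is at least $\Phi(\varepsilon)$, so $\bar{\mathcal R}+\sqrt B\gtrsim\min\{B,\Gamma\}$.

**Step 3.** In case (b), we remove the term $\sqrt B$ by showing that $\bar{\mathcal R}\gtrsim\sqrt B$. Let $r=B^{-1/2}\le1/4$, let $y_1$ be an optimal arm, and let $q=r\mu_c(y_1)$. Choose $y_2\in\mathcal A$ at distance $q/(4L)$ from $y_1$. The balls $U_1,U_2$ of $\nu_{y_1,q},\nu_{y_2,q}$ are disjoint. Since $\rho\mu_c-\mu_r$ is $2L$–Lipschitz and vanishes at $y_1$, both instances have value at least $\rho+r/4$.

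We may assume that the policy runs until the budget is exceeded. Then, for some $l\in\{1,2\}$, the event $\mathcal E$ that at least $B/2$ is spent outside $U_l$ has $\mathbb P(\mathcal E)\ge1/2$. The right side of (10) is $\lesssim r^2B=1$, so $\mathbb P'(\mathcal E)\gtrsim1$ under $\nu_{y_l,q}$. In that instance, every arm outside $U_l$ has ratio gap at least $r/4$. By Lemma 1, the regret is at least $rB\,\mathbb P'(\mathcal E)/8-2$. This is $\gtrsim\sqrt B$ once $B$ exceeds a constant.

Finally, we bound the complexity of $\nu_{y,q}$, denoting its gaps by primes. Replacing $L$ by $9L$ multiplies $\omega$ by $9^D$. Outside $U$ we have $g'_\varepsilon\ge g_\varepsilon$. Inside $U$,

$$G'_\varepsilon(x)\ge G'_\varepsilon(y)+(8L-3L)\|x-y\|\ge\varepsilon\mu_c(y)+5L\|x-y\|.$$

With $z=L(x-y)/\mu_c(y)$, this gives $g'_\varepsilon\ge(\varepsilon+\|z\|)/2$, while $\omega(dx)\lesssim dz$. So $U$ contributes $\lesssim1/\varepsilon\le\varepsilon B$ to the integral, for every $\varepsilon\in[B^{-1/2},1]$. □

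## 4 Comparative analysis

We now evaluate $\Gamma$ in three settings. The comparison is analytical, and all upper bounds assume $B\ge V\ln(e/\lambda)$.

**Comparison with B–Zoom**

**Corollary 1.** *Let $0\le d\le D$ and $A\ge1$. If $\omega\{\Delta\le u\}\le Au^{D-d}$ for all $u>0$, then C–Zoom has $\mathcal R(B)\lesssim A^{\frac1{d+2}}B^{\frac{d+1}{d+2}}$.*

*Proof.* Split $\mathcal A$ into $\{\Delta\le\varepsilon\}$ and the sets $\{2^{l-1}\varepsilon<\Delta\le2^l\varepsilon\}$ for $l\ge1$. By (2),

$$\Phi(\varepsilon)\lesssim A\varepsilon^{-d-1}\sum_{l\ge0}(l+1)2^{-l(d+1)}\lesssim A\varepsilon^{-d-1}.$$

Take $\varepsilon=(A/B)^{1/(d+2)}$. If this exceeds $1$, the claim is trivial. □

Consider the setting of [17], with Lipschitz constants $L_r,L_c$ chosen so that $L_r+L_c\ge1$. Their metric is $L'|x-y|$, with $L'=(L_r+L_c)/\lambda^2$. Zooming dimension $d$ with multiplier $c_0$ means that, for every $r>0$, the arms with ratio gap in $(r/2,r]$ are covered by $c_0r^{-d}$ sets of diameter at most $r/8$ [14].

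Divide the rewards by a known ratio bound $\bar\mu\in[1,1/\lambda]$, and take $L=\max\{1,L_c,L_r/\bar\mu\}\le\lambda^2L'$. Suppose that $d<1$ and that the optimal arms form a null set. Summing over the annuli, the arms with ratio gap at most $r$ have length at most $C_dc_0r^{1-d}/L'$, where $C_d$ depends only on $d$. The density of $\omega$ is at most $L/\lambda\le L'/\bar\mu$. So Corollary 1 applies with $A=C_dc_0\bar\mu^{-d}$, which is at least $V\geq1$ because $\Delta\le1$. In the original units,

$$\mathcal R(B)\le C_d'\,(c_0\bar\mu^2)^{\frac1{d+2}}\,B^{\frac{d+1}{d+2}} .$$

This is (1) without the logarithm, and $\lambda$ enters the constant only through $c_0$ and $\bar\mu$. If $d\ge1$, inequality (3) gives $O(B^{2/3})$ with no condition on the optimal arms.

In the remaining case, $d<1$ and the optimal arms have positive measure. The annuli ignore these arms, whereas $\Gamma$ counts them. There we obtain $O(B^{2/3})$, which is the local minimax rate for regular instances by Theorem 2(b). We do not recover (1) in that case, nor the sharper unit–cost bound of [15].

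**Dependence on the cost function**

**Corollary 2.** *Fix any cost distributions allowed in Section 2, for any $m$ and $D$. Let $B\ge V\ln(e/\lambda)$ exceed a constant depending on $m$ and $D$. The minimax regret over all admissible rewards is*

$$\asymp\Big(\int_{\mathcal A}\Big(\frac{L}{\mu_c(x)}\Big)^Ddx\Big)^{\frac1{D+2}}B^{\frac{D+1}{D+2}} .$$

*The lower bound holds even if the cost distributions are known, and C–Zoom attains it without knowing them.*

*Proof.* The upper bound follows from Theorem 1 and (3).

For the lower bound, choose a resource $j$ such that $S=\{x:\mu_j(x)=\max_{l\ge1}\mu_l(x)\}$ has $\omega(S)\ge V/m$. Take independent Bernoulli rewards with $\mu_r=\mu_j/(8m)$. This instance is regular on $S$ with $\kappa=1/(8m^2)$, and $\rho\le1/(8m)$.

For $x\in S$ and $\eta\in H_\varepsilon$, we have $\langle\eta,\mu(x)\rangle\le(\rho+\varepsilon)\mu_j(x)$, so $g_\varepsilon(x)\le\varepsilon$. Hence $\Gamma_S\gtrsim V^{\frac1{D+2}}B^{\frac{D+1}{D+2}}$. This quantity lies between $B^{2/3}$ and $B$, so Theorem 2(a) gives the bound. Multiplying all rewards by $1/(9m)$ restores the Lipschitz constant $L$. □

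The same proof gives linear regret for large $B\le V$. The assumption on $B$ in Theorem 1 is therefore within a factor $\ln(e/\lambda)$ of what learning requires.

Table 1 shows three cost functions with the same minimum and very different regrets. In the second, $x^2/2$ is the expected payment of bid $x$ in a second–price auction against a uniform competing bid.

**Table 1** Minimax regret for $m=D=L=1$ and $\lambda\le1/2$, up to absolute constants.

| $\mu_c(x)$ | $V$ | Minimax regret |
|---|---|---|
| $\lambda$ | $\lambda^{-1}$ | $\lambda^{-1/3}B^{2/3}$ |
| $\lambda+x^2/2$ | $\lambda^{-1/2}$ | $\lambda^{-1/6}B^{2/3}$ |
| $\lambda+x/2$ | $\ln(1/\lambda)$ | $(\ln(1/\lambda))^{1/3}B^{2/3}$ |

A horizon $T\ge B$ is a second resource with cost $B/T$ per round. Then $V\asymp L^D\int(\mu_1+B/T)^{-D}dx$. Corollary 2 thus also covers monetary costs that vanish and budgets $B=o(T)$.

**Below the Zooming exponent**

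**Proposition 1.** *For every $d\in(1/2,1)$, there is an instance with $m=2$ and $D=1$ whose optimal price is unique, whose Lagrangian gap has Zooming dimension $d$, and on which C–Zoom has regret $O(B^{3/5})$. Note that $3/5<\frac{d+1}{d+2}$.*

*Proof.* Let $\beta=1/(1-d)>2$ and $u=x-\frac12$. Put $\varphi(u)=u^2$ for $u\le0$ and $\varphi(u)=u^\beta$ for $u>0$. Take $\mu_1=x$, $\mu_2=1-x$ and $\mu_r=(1-\varphi(u))/16$.

Prices correspond to affine functions $\ell(u)\ge\mu_r$, with $|\eta|=2\ell(0)$. The unique optimal one is the tangent $\ell\equiv1/16$. So $\Delta=\varphi/16$, whose annuli have length of order $r^{1/\beta}$. Its Zooming dimension is $1-1/\beta=d$.

The function $\ell(u)=(1+\varepsilon+2\sqrt\varepsilon\,u)/16$ belongs to $H_\varepsilon$, because $16(\ell-\mu_r)$ equals $(\sqrt\varepsilon+u)^2$ for $u\le0$ and is positive for $u>0$. Using this price for $u>0$ and (2) for $u\le0$, we get $g_\varepsilon\gtrsim\varepsilon+\sqrt\varepsilon\,|u|$. Hence $\Phi(\varepsilon)\lesssim\varepsilon^{-3/2}$. Take $\varepsilon=B^{-2/5}$ and apply Theorem 1. □

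## 5 Conclusions and future works

Two objects govern the regret of a BCAB problem: the measure $(L/\mu_c)^Ddx$ and the gap over nearly optimal prices. C–Zoom adapts to both. It is minimax optimal for every cost function and, with one budget, locally minimax optimal around every regular instance.

Several questions remain open. With several budgets, our local bounds differ by a factor $\ln B$, and we have not shown that the instances in $\mathcal N(\nu)$ have comparable complexity. We did not optimize the dependence on $m$ and $D$, and the algorithm needs a bound on the reward–to–cost ratio. It would also be useful to combine Theorem 1 with the gains that [15] obtains from a plateau of optimal arms.
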